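\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\gmin}{g_{\min}}
\newcommand{\gmax}{g_{\max}}

\begin{document}

\title{The Bandwidth Cost of Causality in Energy-Efficient Transmission of Delay-Limited Data over Time-Varying Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much extra bandwidth a transmitter needs in order to compete with the minimum-energy offline schedule when future packet arrivals are unknown. The link has the Shannon power function, no peak-power limit, and a circuit power proportional to the active bandwidth. Packets are divisible and have arbitrary sizes, arrival times and hard deadlines. The channel gain varies arbitrarily in a known range whose endpoints have ratio $\Gamma>1$.

Suppose first that the gain is known up to the deadlines of the packets that have arrived. With ideal circuits, the least bandwidth factor at which an online policy never exceeds the offline energy lies between $\frac12\ln\Gamma$ and $\frac12\ln\Gamma+12$. With positive circuit power no finite factor suffices, and the least factor for energy ratio $1+\epsilon$ is $(1+o(1))\ln(1/\epsilon)$ as $\epsilon\to0$. For any fixed ratio $K>1$, the least factor is $(1+o(1))\Lambda/h$ as $\Lambda\to\infty$. Here $h>1$ solves $e^{h-1}/h=K$, and $\Lambda$ is an explicit function of the gain range and the circuit power. If future gains are unknown as well, the best energy ratio at bandwidth factor $c\ge4$ lies between $\kappa$ and $\kappa\Gamma^{4/c}$, for an explicit $\kappa$ that does not depend on $c$.
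\end{abstract}

\section{Introduction}

Minimum-energy transmission under deadlines is well understood when the future is known. Lazy scheduling \cite{UPE} and the taut string \cite{ZM} solve the problem on a constant channel, and multi-level water-filling solves it on a time-varying one \cite{WL}. Nan, Chen, Wang and Ni \cite{Nan} incorporated circuit power by clipping these solutions at the most energy-efficient rate; see \cite{XZ} for a related structure under energy harvesting. They intended their schedule as a benchmark for online schemes. They proposed a replanning heuristic, tested it on a constant channel, and left the further study of online policies open. How close an online policy can come to their benchmark on a time-varying channel is the subject of this paper.

The worst-case guarantees known to us concern other settings. For the time-invariant power function $r^\alpha$, speed-scaling algorithms have competitive ratios exponential in $\alpha$ \cite{YDS,BKP,BCKP}, and the optimal ratio for the peak rate is $e$ \cite{BKP}. For packets with a common deadline on a constant channel, Deshmukh and Vaze \cite{DV} obtain a ratio logarithmic in the number of packets. Causal scheduling over fading channels has mainly been treated under a stochastic model, as in \cite{LJ}. With the Shannon power function and arbitrary traffic, a two-packet example shows that no finite ratio is possible at equal bandwidth (Section~II-C). Following the resource augmentation approach \cite{KP}, we therefore give the online transmitter $c$ times the bandwidth, charge circuit power for all the bandwidth that it activates, and ask for the least $c$ that guarantees a given energy ratio.

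We first allow the channel to be known up to the deadlines of the packets already present. With ideal circuits, the bandwidth factor needed to match the offline energy is $\frac12\ln\Gamma$ to within an additive 12, where $\Gamma$ is the ratio of the best gain to the worst (Theorem~\ref{th1}). This factor does not depend on the load, the number of packets or the horizon. Any positive circuit power makes exact matching impossible, and the ratio $1+\epsilon$ then costs a factor asymptotic to $\ln(1/\epsilon)$ (Theorem~\ref{th2}). For each fixed ratio $K>1$, we find the required factor with its exact leading constant as an effective fading range $\Lambda$ grows (Theorem~\ref{th3}). The policies handle arbitrary deadlines, whereas the converses need only one common deadline. We then remove all knowledge of the future, and determine the optimal ratio to within a factor $\Gamma^{4/c}$ for $c\ge4$ (Theorem~\ref{th4}).

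Several of our tools have earlier sources. The threshold description in Section~III-A comes from polymatroid and parametric flow theory \cite{Fuj,GGT}, and geometrically spaced speed estimates are a standard online device. Pricing a convex resource through a differential equation, with a converse based on rising values, is the method of Huang and Kim \cite{HK}. The constant $\kappa$ of Theorem~\ref{th4} and its converse are those of online conversion with linear costs \cite{EFKT,LPS}. Our contribution is the bandwidth--energy laws above, together with policies that attain them while meeting every deadline under unbounded load.

Section~II sets up the model. Section~III treats energy ratios equal or close to one, and Section~IV treats general ratios. Section~V considers causal channel knowledge. Section~VI evaluates the formulas and Section~VII concludes. The proofs are in the Appendix.

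\section{System Models}

Consider one link with unit noise density over a finite horizon. Its power gain $g(t)$ is piecewise constant, with finitely many pieces, and lies in a known interval $[\gmin,\gmax]$. We assume $\gmin>0$ and $\Gamma:=\gmax/\gmin>1$.

\subsection{Arrivals and Deadlines}

There are finitely many packets, indexed in order of arrival. Packet $j$ has $s_j$ nats, which must be sent within its \emph{window} $[a_j,d_j]$, where $a_j<d_j$. Data are divisible, and $G:=\sum_js_j$. The arrivals, deadlines and channel changes divide time into \emph{epochs}.

We use a standard property of earliest-deadline-first (EDF) service. If some schedule delivers a set of packets at a total rate at most $\psi(t)$, then so does EDF service at rate $\psi(t)$ whenever the queue is nonempty. In particular, the total rate chosen by any policy below can be applied in EDF order. This is first-in first-out order when the deadlines are ordered as in \cite{Nan}.

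\subsection{Transmit and Circuit Power}

A transmitter that activates bandwidth $\beta$ and sends at rate $x$ consumes power $\beta[(e^{x/\beta}-1)/g+\rho]$, where $\rho\ge0$ is the circuit power per unit bandwidth. It consumes nothing when off. Activating a fraction of a unit band for a whole epoch costs the same as activating the whole band for that fraction of the epoch. The unit-bandwidth problem is thus that of \cite{Nan}, with general deadlines allowed.

Let $r(g)\ge0$ be the energy-efficiency maximizing rate, which solves $(r-1)e^r+1=\rho g$. The least energy per nat and its logarithm are
\[
w(g)=e^{r(g)}/g,\qquad b(g)=\ln w(g).
\]
The function $r$ is nondecreasing, and $b$ is continuous and strictly decreasing. If bandwidth $c$ is available, minimizing over $\beta\le c$ gives the power $cf_g(x/c)$, where
\[
f_g(x)=\begin{cases}w(g)x,&x\le r(g),\\ (e^x-1)/g+\rho,&x>r(g).\end{cases}
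\]
This is the on-off structure found in \cite{Nan}. The function $f_g$ is convex, and
\begin{equation}\label{marg}
\ln f_g'(x)=b(g)+(x-r(g))_+ .
\end{equation}

We measure water-levels on a logarithmic scale. The clipped water-filling rate at level $u$ and its integral are
\[
\phi_g(u)=\begin{cases}0,&u<b(g),\\ u+\ln g=r(g)+u-b(g),&u\ge b(g),\end{cases}
\qquad \Phi_g(u)=\int_{-\infty}^u\phi_g(v)\,dv .
\]
Differentiation in $x$ verifies that
\begin{equation}\label{layer}
cf_g(x/c)=\int_{-\infty}^{\infty}e^u\,(x-c\phi_g(u))_+\,du .
\end{equation}
A subscript $t$ refers to the gain $g(t)$, as in $r_t$, $b_t$ and $\phi_t$.

We often bound power by \emph{stacking}. If the rate is $x_1+\cdots+x_k$, convexity bounds the power by $\sum_ix_if_t'((x_1+\cdots+x_i)/c)$. By \eqref{marg}, component $i$ then costs at most $e^u$ per nat whenever $u\ge b_t$ and $x_1+\cdots+x_i\le c\phi_t(u)$.

The following constants describe the gain range:
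\[
B=b(\gmin),\qquad W=\frac{w(\gmin)}{w(\gmax)},\qquad
y=\phi_{\gmax}(B)=\ln\Gamma+r(\gmin)=\ln W+r(\gmax).
\]
We also put $Y=B+1$, and define the \emph{effective fading range}
\begin{equation}\label{Lam}
\Lambda=\frac{\Phi_{\gmax}(B)}{y}=\ln W-\frac{(\ln W)^2}{2y}.
\end{equation}
Thus $\frac12\ln W\le\Lambda\le\ln W$, and $\Lambda=\frac12\ln\Gamma$ when $\rho=0$. For $s=u-b_t>0$, the ratio $\Phi_t(u)/\phi_t(u)$ equals $\frac s2+\frac{sr_t}{2(s+r_t)}$. This expression increases in $r_t$, and increases in $s$ with slope at most one. Hence
\begin{equation}\label{ratio}
\Phi_t(u)\le(\Lambda+1)\phi_t(u)\qquad\text{for all }u\le Y .
\end{equation}

\subsection{Online Policies}

Let $E^*$ be the minimum offline energy at unit bandwidth. An \emph{online policy} learns $(s_j,d_j)$ at time $a_j$ and must meet every deadline. Except in Section~V, it also knows $g(t)$ up to the latest deadline revealed so far. It is \emph{$K$-competitive} if its energy is at most $KE^*$ on every instance.

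Extra bandwidth is needed even when $g\equiv1$ and $\rho=0$. Take $c=1$ and a packet of size $s$ with window $[0,2]$. If the policy sends less than $3s/4$ by time 1, add a packet of size $s$ with window $[1,2]$. In either case the energy ratio is at least $e^{s/4}/2$.

For given $\rho$, $\gmin$ and $\gmax$, we therefore study
\[
c^*(K)=\inf\{c\ge1:\text{ some online policy with bandwidth $c$ is $K$-competitive}\}.
\]
All our policies are deterministic. The lower bounds on $c^*(K)$ also hold for the expected energy of randomized policies that know the entire channel in advance.

\section{Matching the Offline Energy}

Each policy consists of a main stage, which handles moderate load, and an overflow stage, which takes the data that the main stage diverts. We begin with the tools that the policies share.

\subsection{Deficits and the Offline Benchmark}

For a union $U$ of epochs, let $V(U)$ be the total size of the packets whose windows lie in $U$. The \emph{deficit} at level $u$ is
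\[
N(u)=\max_U\Big[V(U)-\int_U\phi_t(u)\,dt\Big].
\]
It is nonincreasing in $u$, equals $G$ for $u<b(\gmax)$, and vanishes for large $u$. Let $N_j$ be the deficit of the first $j$ packets, and put
\[
m_j(u)=s_j-N_j(u)+N_{j-1}(u).
\]
An online policy can compute $m_j(u)$ at time $a_j$. By telescoping, $\sum_j(s_j-m_j(u))=N(u)$.

\begin{lemma}\label{ldef}
{\it (i) $E^*\ge\int_{-\infty}^\infty e^uN(u)\,du$. (ii) Each $m_j(u)$ lies in $[0,s_j]$ and is nondecreasing in $u$. For each $u$, the amounts $m_j(u)$ can all be delivered within their windows at a total rate at most $\phi_t(u)$.}
\end{lemma}
\begin{IEEEproof}See Appendix~A.\end{IEEEproof}

Part (ii) sorts the data of a packet by water-level as soon as it arrives, and later arrivals never force a revision. The offline schedule at level $u$ may use epochs that have already passed. An EDF queue served at rate $\phi_t(u)$ nevertheless delivers the same data online.

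\subsection{The Overflow Stage}

Suppose that a main stage diverts a part of each packet upon arrival, $Z$ nats in total. Treat these parts as a packet sequence of their own, with deficit $\tilde N\le N$ and amounts $\tilde m_j(u)$. Fix an integer $M\ge2$ and set
\[
p_0=\phi_{\gmin}(Y)=1+r(\gmin),\qquad Y_k=Y+p_0(M^k-1),\quad k\ge0 .
\]
Overflow queue 1 receives $\tilde m_j(Y_1)$ nats of packet $j$, and queue $k\ge2$ receives $\tilde m_j(Y_k)-\tilde m_j(Y_{k-1})$. Queue $k$ is served by EDF at rate $\phi_t(Y_k)$. It meets all its deadlines by Lemma~\ref{ldef}.

\begin{lemma}\label{lover}
{\it Let $K\ge1$, $c_0\ge1$ and $c\ge c_0+2M$, and assume that
\begin{equation}\label{Mcond}
\ln\Gamma\le c_0p_0(M^{2M}-1).
\end{equation}
Suppose that the main stage delivers the undiverted data on time at a rate at most $c_0\phi_t(Y)$. Suppose also that, taken alone at bandwidth $c$, it uses energy at most
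\begin{equation}\label{target}
K\Big[\int_{-\infty}^Ye^uN(u)\,du-e^YZ\Big].
\end{equation}
Then the two stages together are $K$-competitive at bandwidth $c$. Condition \eqref{Mcond} holds whenever $M\ln M\ge\Lambda$.}
\end{lemma}
\begin{IEEEproof}See Appendix~B.\end{IEEEproof}

\subsection{Water-Filling with Virtual Levels}

The first main stage pours each packet into its window once and never moves it. It uses a virtual water-level that exceeds the logarithm of the true marginal energy by a margin. The margin saves room in good epochs for packets that have yet to arrive.

Given $K\ge1$ and a margin function $\gamma$ with $0<\gamma(s)\le s$, put $X_t(v)=0$ for $v\le b_t$, and
\begin{equation}\label{X}
X_t(v)=\int_{b_t}^v\frac{\phi_t(u)}{1-e^{-\gamma(u-b_t)}/K}\,du,\qquad b_t\le v\le Y .
\end{equation}
The integral is finite for both choices of $(K,\gamma)$ made below.

\medskip\hrule\smallskip
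\noindent{\bf Algorithm 1} Virtual Water-Filling
\smallskip\hrule\smallskip
\noindent Initialize $v(t)=b(\gmax)$ for all $t$. When packet $j$ arrives:
\begin{enumerate}
\item Find the largest $v_j\le Y$ with $\int_{a_j}^{d_j}[X_t(v_j)-X_t(v(t))]_+\,dt\le s_j$.
\item Book the rate $[X_t(v_j)-X_t(v(t))]_+$ for packet $j$ on $[a_j,d_j]$. Replace $v(t)$ by $\max\{v(t),v_j\}$ on this window.
\item Divert the rest of the packet to the overflow stage.
\end{enumerate}
\smallskip\hrule\medskip

The total booked rate is $X_t(v(t))$. Since $X_t$ is continuous, data are diverted only when $v_j=Y$.

\subsection{A Converse and the Optimal Bandwidth}

The difficult channel fades in steps and recovers just before a common deadline. One packet arrives at each step. If the traffic stops, the latest packet should have been kept for the recovery. If it continues, that packet should have been sent at once. The next lemma quantifies the backlog that this conflict forces.

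\begin{lemma}\label{lstair}
{\it Let $b(\gmax)=u_0<u_1<\cdots<u_n\le B$, let $s_1,\ldots,s_n\ge0$, and let $0\le\omega\le e^{u_0}$. Put $C_k=\sum_{i=1}^ke^{u_i}s_i$. Suppose that $Q_0=0$ and
\[
Q_k\le C_k-K\,[\,C_{k-1}+f_{\gmax}(s_k)\,],\qquad k=1,\ldots,n .
\]
Then every $K$-competitive online policy with bandwidth $c$ satisfies
\begin{equation}\label{stair}
c\,\phi_{\gmax}(u_n)\ge\sum_{k=1}^n\frac{Q_k-Q_{k-1}}{e^{u_k}-\omega}.
\end{equation}}
\end{lemma}
\begin{IEEEproof}See Appendix~C.\end{IEEEproof}

Algorithm~1 and Lemma~\ref{lstair} give the following two results.

\begin{theorem}\label{th1}
{\it If $\rho=0$, then for every $\Gamma>1$,
\[
\tfrac12\ln\Gamma\le c^*(1)\le\tfrac12\ln\Gamma+12 .
\]}
\end{theorem}

\begin{theorem}\label{th2}
{\it Fix $\rho>0$ and $\gmin<\gmax$. Then $c^*(1)=\infty$. There is a constant $C$, depending on these three parameters, such that for all sufficiently small $\epsilon>0$,
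\[
\ln\frac1\epsilon-\ln\ln\frac1\epsilon-C\le c^*(1+\epsilon)\le\ln\frac1\epsilon+C .
\]}
\end{theorem}
\begin{IEEEproof}See Appendix~D for both theorems.\end{IEEEproof}

The contrast is caused by the on-off regime. With ideal circuits, a wider band saves energy at every positive rate, and these savings pay for scheduling errors. With circuit power, the cost is linear below $r(g)$, so a wider band saves nothing there. The policy must then hedge against differences in gain at every scale down to about $\epsilon$.

\section{The Bandwidth--Energy Tradeoff}

We now allow a fixed ratio $K>1$. The second main stage books only part of the data in advance and keeps the rest in EDF queues.

Fix a real $h\ge1$ and an integer $H\ge\max\{h,3\}$. Let $\delta=h/H$, and consider the grid of levels $Y+\delta\mathbb Z$. For each grid level $\ell\le Y$, give the \emph{label} $\ell$ to $m_j(\ell)-m_j(\ell-\delta)$ nats of packet $j$. Each time $t$ has a \emph{reserve}, in which a rate of at most $H^2q_t$ can be booked, where $q_t=\phi_t(b_t+2H)=r_t+2H$.

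\medskip\hrule\smallskip
\noindent{\bf Algorithm 2} Layered Queues with Reserves
\smallskip\hrule\smallskip
\noindent For each grid level $u$, keep a queue served by EDF at rate $\phi_t(u)/H$. When packet $j$ arrives, divert its $s_j-m_j(Y)$ unlabeled nats to the overflow stage. Process its data of each label $\ell$ as follows.
\begin{enumerate}
\item Among the currently known epochs in its window that have $b_t\ge\ell-2H$ and a reserve that is not full, choose one with the smallest $b_t$. Call this value $p$. Put $p=\infty$ if there is no such epoch.
\item Feed the data into $H$ equal shares, indexed by $u=\ell,\ell+\delta,\ldots,\ell+h-\delta$. A share with $u<p$ joins queue $u$. A share with $u\ge p$ is booked uniformly over the chosen epoch, in its reserve.
\item If this reserve fills before the data run out, return to step 1 with the remaining data.
\end{enumerate}
\smallskip\hrule\medskip

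Queue $u$ receives at most $m_j(u)/H$ nats of packet $j$, so it meets its deadlines by Lemma~\ref{ldef}.

\begin{lemma}\label{llayer}
{\it Algorithm 2 satisfies the assumptions on the main stage in Lemma~\ref{lover}, with $c_0=\Lambda/h+H^4$ and with $K$ equal to
\[
K_H(h)=e^{h/H}\Big[\Big(1+\frac1H\Big)^2e^{4/H}\,\frac{e^{h-1}}h+e^{h-H}\Big].
\]}
\end{lemma}
\begin{IEEEproof}See Appendix~E.\end{IEEEproof}

As $H\to\infty$, $K_H(h)$ tends to $e^{h-1}/h$. This limit is the best possible.

\begin{theorem}\label{th3}
{\it Fix $K>1$, and let $h>1$ solve $e^{h-1}/h=K$. Then
\[
c^*(K)=(1+o(1))\,\frac{\Lambda}{h}\qquad\text{as }\Lambda\to\infty,
\]
uniformly over $\rho\ge0$, $\gmin$ and $\gmax$.}
\end{theorem}
\begin{IEEEproof}See Appendix~F.\end{IEEEproof}

The circuit power enters the leading term only through $\Lambda$. To see its effect, fix $\rho>0$. The equation defining $r(g)$ can be written as
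\begin{equation}\label{chi}
\rho=w(g)\,\chi(r(g)),\qquad \chi(r)=r-1+e^{-r}.
\end{equation}
If the range widens through deeper fades, with $\gmax$ fixed, then $\Lambda=\frac12\ln\Gamma+O(1)$, as for ideal circuits. If it widens through stronger peaks, with $\gmin$ fixed, then $r(\gmax)\sim\ln\Gamma$, and \eqref{Lam} and \eqref{chi} give $\Lambda=\ln\ln\Gamma+O(1)$. In the second case, circuit power lowers the required bandwidth from logarithmic to doubly logarithmic in $\Gamma$.

\section{Generalization to Causal Channel Knowledge}

The preceding policies tolerate inexact forecasts. Suppose that they are run on a fixed forecast $\hat g(t)\in[\gmin,\gmax]$ with $\hat g\le g\le\eta\hat g$. Since $f_g\le f_{\hat g}\le\eta f_g$, their ratios grow by a factor of at most $\eta$.

We now dispense with forecasts. Call a policy \emph{fully causal} if it knows only the past and present gains and the packets that have arrived. Let $\kappa\in(1,W)$ solve
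\begin{equation}\label{kappa}
\kappa\ln\frac{1-1/W}{1-1/\kappa}=1 .
\end{equation}
The root is unique, because $\ln\frac{1-1/W}{1-x}-x$ increases from $-1/W$ to $\infty$ on $[1/W,1)$. For large $W$ we have $\kappa\sim\sqrt{W/2}$.

Write $\underline w=w(\gmax)$ and $\overline w=w(\gmin)$. For a threshold $p\in[\underline w,\overline w]$, call time $t$ \emph{good} if $w(g(t))\le p$, and \emph{bad} otherwise. The \emph{slack} of a queue at time $t$ for a time $d>t$ is $y(d-t)$ minus the queued data due by $d$.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 3} Averaged Threshold Rule
\smallskip\hrule\smallskip
\noindent For each threshold $p$, simulate the following rule.
\begin{enumerate}
\item Admit to a main queue as much of each arriving packet as keeps all slacks nonnegative. Divert the rest.
\item Serve the main queue by EDF at rate $y$ if the time is good or some slack is zero. Otherwise leave it idle.
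\item Send the diverted data through the queues of Section~III-B, computed for the constant gain $\gmax$ and the levels $Y_k=B+(2^k-1)y$. Queue $k$ then has the constant service rate $2^ky$.
\end{enumerate}
Transmit the average of these schedules, with density $\kappa/(\overline w-p)$ on $\underline w\le p\le\overline w/\kappa$.
\smallskip\hrule\medskip

The density integrates to one by \eqref{kappa}. Thresholds that classify the gains seen so far in the same way have produced the same schedule, so the average is always a finite sum.

\begin{theorem}\label{th4}
{\it Let $\rho\ge0$ and $\Gamma>1$. For every $c\ge4$, Algorithm 3 is fully causal and $\kappa\Gamma^{4/c}$-competitive. No fully causal policy, with any bandwidth, is $K$-competitive for a $K<\kappa$.}
\end{theorem}
\begin{IEEEproof}See Appendix~G.\end{IEEEproof}

The two kinds of uncertainty thus behave differently. Bandwidth can make the cost of unknown arrivals arbitrarily small. Unknown gains leave the factor $\kappa$ at every bandwidth.

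\section{Numerical Examples}

The following values are evaluations of the formulas, not simulations. For $\rho=0$, Theorems~\ref{th1} and~\ref{th3} show that the required bandwidth factor grows asymptotically by $\ln10/(2h)$ per 10~dB of fading range.
\begin{center}
\begin{tabular}{l|cccc}
Energy ratio $K$ & 1 & 1.1 & 2 & 10\\ \hline
$h$ & 1 & 1.50 & 2.68 & 4.89\\
Bandwidth factor per 10 dB & 1.15 & 0.77 & 0.43 & 0.24
\end{tabular}
\end{center}
Allowing 10\% more energy reduces this slope by about one third. Without forecasts, ranges of 10, 20 and 30~dB give $\kappa\approx2.55$, $7.40$ and $22.7$. At such moderate ranges the additive terms in our upper bounds on $c^*$ exceed the leading terms, and we have not tried to optimize them.

\section{Conclusion}

We characterized the bandwidth that compensates for unknown arrivals when the channel is known up to the current deadlines. The result is sharp to an additive constant for ideal circuits at energy ratio one. It is asymptotically sharp for each fixed larger ratio as $\Lambda\to\infty$, with or without circuit power. For fully causal policies, we found the limit of the optimal ratio as the bandwidth grows. The exact fully causal ratio at finite bandwidth remains open, as does the extension to interfering links.

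\appendix
\subsection{Proof of Lemma~\ref{ldef}}

(i) Let $x(t)$ be the rate of a feasible schedule. For every $U$ we have $\int_Ux\,dt\ge V(U)$. Hence $\int(x(t)-\phi_t(u))_+dt\ge N(u)$. Multiply by $e^u$, integrate over $u$, and apply \eqref{layer} with $c=1$.

(ii) Fix $u$ and form a flow network. The source feeds packet $i$ with capacity $s_i$. Each packet feeds the epochs of its window without limit. Each epoch feeds the sink with capacity $\int\phi_t(u)dt$, taken over that epoch. By the max-flow min-cut theorem, the first $j$ packets have maximum flow $\sum_{i\le j}s_i-N_j(u)$.

Add the packets one at a time, each time augmenting to a maximum flow along simple paths. Such paths never reduce the flow on a source arc. The earlier packets cannot gain flow either, since their total was already maximal. So packet $j$ receives exactly $m_j(u)$ and keeps it. This proves $0\le m_j(u)\le s_j$ and the delivery claim.

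For monotonicity, let $u<u'$. Write $P_u(U)=\int_U\phi_t(u)dt$, and let $V_j$ denote $V$ for the first $j$ packets. Let $U$ attain $N_j(u')$ and let $U'$ attain $N_{j-1}(u)$. Checking each packet and each epoch separately gives
\begin{align*}
V_j(U\cup U')+V_{j-1}(U\cap U')&\ge V_j(U)+V_{j-1}(U'),\\
P_u(U\cup U')+P_{u'}(U\cap U')&\le P_{u'}(U)+P_u(U').
\end{align*}
Subtracting yields $N_j(u)+N_{j-1}(u')\ge N_j(u')+N_{j-1}(u)$, which is $m_j(u')\ge m_j(u)$.

\subsection{Proof of Lemma~\ref{lover}}

Fix $t$ and let $\nu=\ln(g(t)/\gmin)\in[0,\ln\Gamma]$, so that $\phi_t(Y_k)=\nu+p_0M^k$. The main stage and queues $1,\ldots,k$ have total rate at most
\[
c_0(\nu+p_0)+k\nu+2p_0M^k .
\]
Subtracting this from $(c_0+2M)\phi_t(Y_{k-1})$ leaves
\[
c_0p_0(M^{k-1}-1)-(k-2M)\nu .
\]
This is nonnegative for $k\le2M$. For $k=2M+i$ with $i\ge1$, it is nonnegative by \eqref{Mcond}, since $M^{i-1}\ge i$ implies $M^{k-1}-1\ge i(M^{2M}-1)$.

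Stack the queues in increasing order above the main stage. Queue $k$ then costs at most $e^{Y_{k-1}}$ per nat. The queues beyond the $k$th receive $\tilde N(Y_k)$ nats in total. So the added energy is at most
\begin{equation}\label{oversum}
e^{Y_0}Z+\sum_{k\ge1}(e^{Y_k}-e^{Y_{k-1}})\tilde N(Y_k)\le e^{Y_0}Z+\int_{Y_0}^\infty e^uN(u)\,du .
\end{equation}
Here $Y_0=Y$. Adding \eqref{target} and using $K\ge1$ and Lemma~\ref{ldef}(i) bounds the total by $KE^*$.

For the last claim, put $r_1=r(\gmin)$ and $r_2=r(\gmax)$. If $\rho>0$, then \eqref{chi} gives $W=\chi(r_2)/\chi(r_1)\ge r_2/r_1$, because $\chi$ is convex and $\chi(0)=0$. If $\rho=0$, then $r_1=r_2=0$. In both cases
\[
\ln\Gamma=\ln W+r_2-r_1\le(1+r_1)(W-1)=p_0(W-1).
\]
Finally, $M\ln M\ge\Lambda\ge\frac12\ln W$ implies $M^{2M}\ge W$.

\subsection{Proof of Lemma~\ref{lstair}}

Write $f=f_{\gmax}$, $\phi=\phi_{\gmax}$ and $\Psi(v)=\int_{-\infty}^ve^u\phi(u)du$. From \eqref{layer},
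\begin{equation}\label{conj}
cf(x/c)\ge e^vx-c\Psi(v),\qquad f(\phi(v))=e^v\phi(v)-\Psi(v).
\end{equation}

The channel consists of $n$ epochs of length $L$, the $i$th having $b(g)=u_i$, followed by one epoch of length 1 and gain $\gmax$. Packet $i$ has size $s_i$ and arrives at the start of epoch $i$; packets of size zero are omitted. All packets are due at the end of the last epoch. Instance $I_k$ contains packets $1,\ldots,k$.

On $I_k$, an offline schedule can send each packet $i<k$ in epoch $i$ and packet $k$ in the last epoch. Its energy tends to $C_{k-1}+f(s_k)$ as $L\to\infty$. A $K$-competitive policy therefore spends at most $C_k-Q_k+o(1)$ on $I_k$.

Let $z_i$ be the policy's expected backlog at the end of epoch $i$, with $z_0=0$. It is the same in all instances $I_k$ with $k\ge i$. Put
\[
\alpha_i=e^{u_i}-\omega>0,\qquad A_k=\sum_{i=1}^k\alpha_i(z_i-z_{i-1}).
\]
In epoch $i\le k$ the policy sends $s_i-z_i+z_{i-1}$ nats in expectation, each costing at least $e^{u_i}$. The first $k$ epochs thus cost at least $C_k-A_k-\omega z_k$. The backlog costs at least $e^{u_0}z_k\ge\omega z_k$. It follows that
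\begin{equation}\label{AQ}
A_k\ge Q_k-o(1),\qquad k=1,\ldots,n .
\end{equation}

On $I_n$, the backlog must be sent in the last epoch. By Jensen's inequality and \eqref{conj}, this costs at least $e^{u_n}z_n-c\Psi(u_n)$. Hence
\[
c\Psi(u_n)\ge Q_n-A_n+\alpha_nz_n-o(1).
\]
Now $\Psi(u_n)\le(e^{u_n}-e^{u_0})\phi(u_n)\le\alpha_n\phi(u_n)$. Summation by parts gives
\[
z_n=\frac{A_n}{\alpha_n}+\sum_{k<n}A_k\Big(\frac1{\alpha_k}-\frac1{\alpha_{k+1}}\Big).
\]
The coefficients in the sum are positive, so \eqref{AQ} yields
\[
c\phi(u_n)\ge\frac{Q_n}{\alpha_n}+\sum_{k<n}Q_k\Big(\frac1{\alpha_k}-\frac1{\alpha_{k+1}}\Big)-o(1).
\]
Let $L\to\infty$ and rearrange the sum to obtain \eqref{stair}.

\subsection{Proofs of Theorems~\ref{th1} and~\ref{th2}}

\emph{A sufficient condition.} Suppose that, for every gain in the range,
\begin{equation}\label{margin}
X_t(v)\le c_0\,\phi_t\big(v-\gamma(v-b_t)\big),\qquad b_t<v\le Y .
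\end{equation}
We show that Algorithm~1 then satisfies the assumptions on the main stage in Lemma~\ref{lover}. The rate bound is immediate. For the energy bound, define
\[
J_t(v)=\int_{-\infty}^ve^u\,[X_t(v)-X_t(u)-\phi_t(u)]\,du ,
\]
which vanishes for $v\le b_t$. For $b_t<v\le Y$ and $c\ge c_0$, equations \eqref{X}, \eqref{margin} and \eqref{marg} give
\[
KJ_t'(v)=Ke^v[X_t'(v)-\phi_t(v)]=e^{v-\gamma(v-b_t)}X_t'(v)\ge f_t'(X_t(v)/c)\,X_t'(v).
\]
Thus $cf_t(X_t(v)/c)\le KJ_t(v)$. With $v(t)$ denoting the final levels, the main stage uses energy at most $K\int J_t(v(t))dt$.

Fix $u<Y$ and let $U=\{t:v(t)>u\}$. Every packet with $v_j>u$ has its window in $U$, and these packets contain all the diverted data. The packets with $v_j\le u$ together book at most $X_t(u)$ at time $t$, since the total rate just after any of them adds to it is $X_t(v_j)$. Therefore
\[
N(u)\ge Z+\int_U[X_t(v(t))-X_t(u)-\phi_t(u)]\,dt .
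\]
Multiplying by $e^u$ and integrating over $u<Y$ gives
\[
\int_{-\infty}^Ye^uN(u)\,du\ge e^YZ+\int J_t(v(t))\,dt ,
\]
which proves the bound \eqref{target}.

\emph{Upper bound in Theorem~\ref{th1}.} Let $\rho=0$ and $K=1$. Put $R=\ln\Gamma+3$ and $\gamma(s)=\frac12\min\{s,R-s\}$. The relevant values $s=v-b_t$ lie in $(0,R-2]$, and $\phi_t(v)=s$. We have
\begin{align*}
X_t(v)&=\frac{s^2}2+\int_0^s\frac{\sigma\,d\sigma}{e^{\gamma(\sigma)}-1}\\
&\le\frac{s^2}2+\int_0^s\frac{\sigma\,d\sigma}{e^{\sigma/2}-1}+s\int_2^\infty\frac{d\tau}{e^{\tau/2}-1}
\le\frac{s^2}2+3s .
\end{align*}
In the second line, the first integrand is at most 2, and the last integral is $-2\ln(1-e^{-1})<1$.

Since $s-\gamma(s)\ge s/2$, we have $3s\le6(s-\gamma(s))$. Also $s^2\le R(s-\gamma(s))$. This is clear for $s\le R/2$, and for $s\ge R/2$ the difference of the two sides is $(2s-R)(R-s)/2\ge0$. So \eqref{margin} holds with $c_0=R/2+6=\frac12\ln\Gamma+7.5$. Condition \eqref{Mcond} holds with $M=2$, because $p_0=1$. Lemma~\ref{lover} gives $c^*(1)\le c_0+4<\frac12\ln\Gamma+12$.

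\emph{Upper bound in Theorem~\ref{th2}.} Let $\rho>0$, $K=1+\epsilon$ and $\gamma(s)=s$. Then \eqref{margin} reads $X_t(v)\le c_0r_t$. We have
\[
X_t(v)\le\Phi_t(Y)+\int_0^\infty\frac{r_t+\sigma}{Ke^\sigma-1}\,d\sigma
\le\Phi_{\gmax}(Y)+r_t\ln\Big(1+\frac1\epsilon\Big)+\frac{\pi^2}6 .
\]
Take $c_0=\ln(1+1/\epsilon)+(\Phi_{\gmax}(Y)+2)/r(\gmin)$. Apply Lemma~\ref{lover} with any fixed $M\ge2$ such that $M\ln M\ge\Lambda$.

\emph{Lower bound in Theorem~\ref{th1}.} Use Lemma~\ref{lstair} with $K=1$, $\omega=0$, equally spaced levels ending at $u_n=B$, and $s_k=\phi_{\gmax}(u_k)$. By \eqref{conj}, we may take $Q_k=\Psi(u_k)$. As $n\to\infty$, the right side of \eqref{stair} tends to $\Phi_{\gmax}(B)=\Lambda y$. The left side is $cy$. So $c\ge\Lambda=\frac12\ln\Gamma$.

\emph{Lower bound in Theorem~\ref{th2}.} Let $r=r(\gmax)>0$, $\omega=e^{u_0}$ and $\lambda=\ln(1/\epsilon)$. Take
\[
n=\lfloor(\epsilon\lambda)^{-1/2}\rfloor,\qquad e^{u_k}=\omega(1+\epsilon k^2),\qquad s_k=r .
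\]
For small $\epsilon$ we have $u_n\le B$ and $e^{u_n}\le2\omega$. Since $f_{\gmax}(r)=\omega r$, Lemma~\ref{lstair} applies with $K=1+\epsilon$ and $Q_k=r(e^{u_k}-\omega)-\epsilon C_k$. Here $Q_k-Q_{k-1}\ge r\omega\epsilon(2k-3)$ and $\phi_{\gmax}(u_n)\le r+1/\lambda$. Therefore
\[
c\Big(1+\frac1{r\lambda}\Big)\ge\sum_{k=1}^n\frac{2k-3}{k^2}\ge2\ln n-5=\lambda-\ln\lambda-O(1).
\]
This gives the stated bound. Since $c^*(1)\ge c^*(1+\epsilon)$ for all $\epsilon>0$, it also gives $c^*(1)=\infty$.

\subsection{Proof of Lemma~\ref{llayer}}

\emph{Rate.} Only queues $u\le Y+h-\delta$ are used. As $\phi_t$ is nondecreasing, the total rate is at most $H^2q_t+\Phi_t(Y+h)/h$. We have $\phi_t(Y)\ge r_t+1$, so $q_t\le2H\phi_t(Y)$. Also $\Phi_t(Y+h)=\Phi_t(Y)+h\phi_t(Y)+h^2/2$. By \eqref{ratio}, the rate is at most
\[
(\Lambda/h+2+H/2+2H^3)\,\phi_t(Y)\le c_0\phi_t(Y).
\]

\emph{Labels.} Let $S$ be the sum, over all labels $\ell$, of $e^\ell$ times the amount of data with label $\ell$. For $u<Y$, let $u^+$ be the least grid level with $u^+\ge u$. Data with $\ell-\delta>u$ have $\ell>u^+$. Together with the diverted data, they amount to at most $N(u^+)\le N(u)$. Multiplying by $e^u$ and integrating over $u<Y$ gives
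\begin{equation}\label{S}
e^{-\delta}S+e^YZ\le\int_{-\infty}^Ye^uN(u)\,du .
\end{equation}

\emph{Reserves.} Let $\xi(t)$ be the rate booked in the reserve at time $t$. Consider data of label $\ell$ processed with $p=\ell+\Delta$. If $\Delta\le0$, they are booked where $e^{b_t}\le e^\ell$. If $\Delta>0$, the booked fraction is at most $(1-\Delta/h)_+$. Since
\[
\max_{\Delta\ge0}\,e^\Delta(1-\Delta/h)=e^{h-1}/h\ge1,
\]
we obtain
\begin{equation}\label{res}
\int e^{b_t}\xi(t)\,dt\le\frac{e^{h-1}}h\,S .
\end{equation}

At time $t$, stack the reserve first and then the queues in increasing order of $u$. Call queue $u$ \emph{near} if $u\le b_t+2H$, and \emph{far} otherwise.

\emph{Near queues.} Suppose that a near queue $u$ transmits at time $t$. Then $b_t\le u$. The data being sent have $t$ in their window, have a label $\ell\le u$, and were processed with $p>u$. Hence
\[
\ell-2H\le u-2H\le b_t\le u<p .
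\]
By the choice of $p$, the reserve at time $t$ was already full, so $\xi(t)=H^2q_t$.

At most $2H/\delta+1$ near queues transmit, each at a rate at most $q_t/H$. Their total rate is thus at most $(2H+1)q_t$. It follows that, at every time, the reserve and the near queues together have rate at most
\[
(1+1/H)^2\xi(t)\le(H+1)^2(r_t+2H).
\]
Since $c\ge H^4\ge(H+1)^2$, equation \eqref{marg} bounds their energy per nat by
\[
\exp\big(b_t+2H(H+1)^2/H^4\big)\le e^{b_t+4/H}.
\]
By \eqref{res}, their energy is at most $(1+1/H)^2e^{4/H}(e^{h-1}/h)S$.

\emph{Far queues.} Let $u$ be a far queue in use. Then $\phi_t(u-H)\ge H$, so $q_t\le\phi_t(u)\le2\phi_t(u-H)$. Also $u-H\le Y$, so \eqref{ratio} gives
\[
\Phi_t(u)\le\Phi_t(u-H)+H\phi_t(u)\le(\Lambda+1+2H)\,\phi_t(u-H).
\]
The reserve and the queues up to $u$ therefore have total rate at most
\[
H^2q_t+\frac{\Phi_t(u)}h+\frac{\phi_t(u)}H\le\Big(\frac\Lambda h+2H^2+2H+3\Big)\phi_t(u-H)\le c_0\phi_t(u-H).
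\]
So queue $u$ pays at most $e^{u-H}\le e^{\ell+h-H}$ per nat of label $\ell$. All far transmissions together cost at most $e^{h-H}S$.

Adding the two energy bounds and applying \eqref{S} gives \eqref{target} with $K=K_H(h)$.

\subsection{Proof of Theorem~\ref{th3}}

\emph{Upper bound.} Fix $h'\in[1,h)$. Since $e^{h'-1}/h'<K$, some admissible $H$, depending only on $h'$ and $K$, satisfies $K_H(h')\le K$. Let $M\ge2$ be the least integer with $M\ln M\ge\Lambda$, so that $M=o(\Lambda)$. Lemmas~\ref{lover} and~\ref{llayer} give
\[
c^*(K)\le\Lambda/h'+H^4+2M .
\]
Divide by $\Lambda$, let $\Lambda\to\infty$, and then let $h'\uparrow h$.

\emph{Lower bound.} Let $\Delta=h-1$, so that $Ke^{-\Delta}=1/h$, and let $\Lambda$ be large. In Lemma~\ref{lstair}, take $\omega=0$ and $u_k=u_0+k\Delta$, with $n$ the largest index such that $u_n\le B$. Take $s_k=\phi_{\gmax}(u_k-\ln\Lambda)$.

The sizes $s_k$ are nondecreasing, so $C_{k-1}\le e^{-\Delta}C_k$. By \eqref{conj}, $f_{\gmax}(s_k)\le e^{u_k}s_k/\Lambda\le C_k/\Lambda$. We may therefore take $Q_k=\theta C_k$, where
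\[
\theta=1-Ke^{-\Delta}-\frac K\Lambda=\frac\Delta h-\frac K\Lambda>0 .
\]
Then \eqref{stair} gives $cy\ge\theta\sum_ks_k$. By monotonicity of $\phi_{\gmax}$,
\[
\Delta\sum_ks_k\ge\Phi_{\gmax}(B-\Delta-\ln\Lambda)\ge(\Lambda-\Delta-\ln\Lambda)\,y .
\]
Hence $c\ge\Lambda/h-O(\ln\Lambda)$, with an implied constant that depends only on $K$.

\subsection{Proof of Theorem~\ref{th4}}

\emph{One threshold.} Fix $p$. While the main queue is served, the slacks of its pending deadlines stay constant between arrivals. It idles only when all slacks are positive. So the slacks remain nonnegative and its deadlines are met. The overflow queues meet their deadlines by Lemma~\ref{ldef}, applied to the constant gain $\gmax$. No step uses a future gain.

Let $Z$ be the diverted amount, and let $F$ be the amount that the main queue sends at bad times. We claim that
\begin{equation}\label{FZ}
F+Z\le N(\ln p).
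\end{equation}

Call a deadline $d$ \emph{tight} if its slack is zero at some time $t<d$. From then until $d$, the main queue sends data due by $d$ at rate $y$. For a tight $d$, let $a(d)$ be the earliest time such that almost every good time in $[a(d),d]$ is used by the main queue for data due by $d$. Then $a(d)\le t$ for every time $t$ at which $d$ has zero slack.

All data due by $d$ that the main queue sends after $a(d)$ arrived no earlier than $a(d)$. This is trivial if $a(d)$ is the start of the horizon. Otherwise there are good times arbitrarily shortly before $a(d)$ at which the queue holds no such data.

Let $U$ be the union of the intervals $[a(d),d]$ over all tight $d$. The following three disjoint sets of data have their windows in $U$.
\begin{itemize}
\item The data sent by the main queue at the good times in $U$. These are sent at rate $y$ at almost all such times.
\item The data sent by the main queue at a bad time $t$. These are due by some $d$ with zero slack at time $t$.
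\item The diverted part of any packet $j$. Just after its arrival some $d\ge d_j$ has zero slack, so $a(d)\le a_j$.
\end{itemize}
The rate $\phi_t(\ln p)$ is zero at bad times and at most $y$ at good times. Thus the packets with windows in $U$ have total size at least $F+Z+\int_U\phi_t(\ln p)dt$. Replacing $U$ by the union of these windows, which is a union of epochs, proves \eqref{FZ}.

Stack the main queue first and then the overflow queues. The total rate up to overflow queue $k$ is less than $2^{k+1}y$. Since $c\ge4$ and $y\le\ln\Gamma+r_t$,
\[
\frac{2^{k+1}y}c-r_t\le\frac4c\ln\Gamma+(2^{k-1}-1)y .
\]
By \eqref{marg} and $b_t\le B$, queue $k$ pays at most $\Gamma^{4/c}e^{Y_{k-1}}$ per nat. Similarly, the main queue pays at most $\Gamma^{4/c}w(g(t))$ per nat. The deficit of the diverted data at constant gain $\gmax$ is at most $N$, so \eqref{oversum} applies with $Y_0=B$. Together with \eqref{FZ}, this bounds the energy for threshold $p$ by
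\[
\Gamma^{4/c}\Big[pG+(\overline w-p)N(\ln p)+\int_B^\infty e^uN(u)\,du\Big].
\]

\emph{Averaging.} The averaged schedule is feasible. By convexity, its energy is at most the average of these bounds. The mean of $p$ is $\overline w-\kappa(\overline w/\kappa-\underline w)=\kappa\underline w$. So the first two terms in the bracket average to
\[
\kappa\Big[\underline wG+\int_{\underline w}^{\overline w/\kappa}N(\ln p)\,dp\Big]\le\kappa\int_{-\infty}^Be^uN(u)\,du .
\]
Lemma~\ref{ldef}(i) now gives the ratio $\kappa\Gamma^{4/c}$.

\emph{Converse.} We include the falling-price argument of \cite{EFKT,LPS} for completeness. It suffices to consider $1<K<W$. Take equally spaced prices $\overline w/K=\pi_0>\pi_1>\cdots>\pi_n=\underline w$. One packet of size 1 has a window consisting of $n+1$ intervals of length $L$. In instance $k\le n$, interval $i\le k$ has $w(g)=\pi_i$, and all later intervals have gain $\gmin$. Its offline energy tends to $\pi_k$ as $L\to\infty$.

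Let $x_i$ be the expected amount that the policy sends in interval $i$. It is the same in all instances $k\ge i$. On instance $k$ the policy spends at least $\overline w-\sum_{i\le k}(\overline w-\pi_i)x_i$. So $K$-competitiveness requires
\[
\sum_{i\le k}(\overline w-\pi_i)x_i\ge\overline w-K\pi_k-o(1),\qquad k=1,\ldots,n .
\]
Summation by parts, as in Appendix~C, gives
\[
1\ge\sum_{i=1}^nx_i\ge\sum_{k=1}^n\frac{K(\pi_{k-1}-\pi_k)}{\overline w-\pi_k}-o(1).
\]
Let $L\to\infty$ and then $n\to\infty$. We obtain $K\ln\frac{1-1/W}{1-1/K}\le1$. By the monotonicity noted after \eqref{kappa}, this is equivalent to $K\ge\kappa$.

\end{document}
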